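# Gradient Weights Without a Lower Bound on the Density: The Exact Minimax Rate and an Elbow at $n^{-1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient weighting rescales coordinate $i$ of a regression problem by an estimate of $\|f_i'\|_{1,\mu}=\mathbb E|f_i'(X)|$. Kpotufe, Boularias, Schultz and Kim (2016) bounded the error of such an estimate when the marginal $\mu$ has a continuous density and gives enough mass to every small ball. We assume only that the unknown density is bounded above and that the noise has bounded variance. For a $\beta$-Hölder function of $d$ variables, $\beta>1$, we prove that the minimax error is, up to constants,
$$\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\frac{\beta-1}{2\beta+d}}+n^{-1/3}.$$
Under the earlier mass condition it is the first term alone. That condition can therefore be dropped at no cost in rate exactly when $\beta<d+3$.

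**Keywords:** Nonparametric learning, feature weighting, nonsmooth functionals, degenerate design, minimax rates.

## 1. Introduction

Consider $n$ i.i.d. pairs $(X_l,Y_l)$, where $X\sim\mu$ has support $\mathcal X\subset[0,1]^d$ and $f(x)=\mathbb E[Y\mid X=x]$. The *gradient weight* $W=\|f_i'\|_{1,\mu}$ measures how strongly coordinate $i$ influences $f$. Kpotufe et al. (2016) showed that distance-based predictors benefit from such weights, and estimated them by finite differences, of step $t$, of a kernel regressor of bandwidth $h$.

Up to constants and logarithms, their main result (Theorem 11) bounds the error by
$$\frac1t\Big(\frac1{\sqrt{nh^d}}+h\Big)+\mu(\partial_{t,i}(\mathcal X))+\epsilon_{t,i}.\tag{1}$$
Here $\partial_{t,i}(\mathcal X)$ is the set of points that a step $\pm te_i$ can take out of $\mathcal X$, and $\epsilon_{t,i}$ is the modulus of continuity of $f_i'$ along $e_i$. The theorem requires a continuous density on the compact set $\mathcal X$, and the *mass condition*
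$$\mu(B(x,h))\ge C_\mu h^d\qquad(x\in\mathcal X,\ 0<h\le1).\tag{2}$$

This leaves open how accurately $W$ can be estimated, and whether the conditions on $\mu$ are needed. We answer both questions for Hölder functions. We keep only an upper bound on the density, so the density may vanish or jump and the support may be arbitrarily irregular. No boundary term appears in our bound.

The gain is polynomial even under the original assumptions. If $\nabla f$ is Lipschitz, the best choice of $t$ and $h$ in (1) guarantees no better than $n^{-1/(2d+4)}$. Our rate is $o(n^{-1/(d+4)})$.

### 1.1 Differentiating where data are scarce

When the inputs lie in a thin layer, $f$ can be small at all of them and still be steep across the layer. Without (2) there is thus no useful uniform pointwise bound for estimating $f_i'$. Our main step bounds instead the *mass of the points where estimation fails*. The reason is that a smooth function can be both small and steep only on a set of small volume, and a bounded number of functions account for all the failures in a cell.

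To pass from $f_i'$ to $W$, we correct the bias that the absolute value introduces. The correction is calibrated at each point by the accuracy that the observed inputs allow there. The density is never estimated.

### 1.2 Related Work

Bound (1) first appeared in Kpotufe and Boularias (2012). Trivedi et al. (2014) extended the analysis to the expected gradient outer product. Yuan et al. (2023) obtain parametric rates for a smoothed outer product, a different target, using knowledge of the input distribution.

For $f$ itself, optimal $L_2(\mu)$ rates need no lower bound on the density (Györfi et al., 2002). Optimal rates for derivatives are known for regular designs (Stone, 1982; see Hou and Li, 2026, for kernel ridge regression). Gaïffas (2005) treats regression at a point where the density degenerates in a prescribed way. Bertin and Klutchnikoff (2026) study how the geometry of a domain affects pointwise density estimation. These works do not treat $W$ or the worst case over bounded densities for derivatives.

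The closest work on nonsmooth functionals concerns $\|f\|_1$ in Gaussian white noise. Lepski, Nemirovski and Spokoiny (1999) discovered a logarithmic gain over plug-in estimation, and Cai and Low (2011) solved the sequence problem. Han, Jiao and Mukherjee (2020) found the rate $(n\log n)^{-s/(2s+1)}$ on Besov balls, with a logarithmic gap on Hölder balls. Those models have known Gaussian noise and no unknown design. We take polynomial approximation and moment matching from them.

Several other ideas are borrowed. Our linear estimates are the minimax linear estimates of Donoho (1994). Approximation on an interval located by a pilot estimate appears in Jiao, Han and Weissman (2018). Discarding products of too many fine-scale terms is in the spirit of Kerkyacharian and Picard (1996) and Robins et al. (2008). Lemma 8 uses a barycentric spanner (Awerbuch and Kleinberg, 2008), and Lemma 10 uses a packing argument of Carleson type.

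### 1.3 Paper Outline

Section 2 explains the rate and states the lower bounds. Section 3 defines the estimators, and Section 4 states and proves the main theorem. Section 5 discusses what remains open. Standard tools and the lower bounds are proved in the appendices.

## 2. What Limits the Accuracy of the Weights

Fix the coordinate $i$. We write $I=[0,1]^d$, $x^i$ for the $i$th coordinate of $x$, $\partial_if=f_i'$, and $|Q|$ for the volume of $Q$.

**Definition 1 (The class $\mathcal H$)** *Let $\beta_1,\dots,\beta_d>0$ with $\beta:=\beta_i>1$, and let $p_j=\lceil\beta_j\rceil-1$. A continuous $g:I\to[-1,1]$ belongs to $\mathcal H$ if $|\partial_ig|\le1$ and, for each $j$, on every segment parallel to $e_j$ the derivative $\partial_j^{p_j}g$ exists and is $(\beta_j-p_j)$-Hölder with constant 1. Set*
$$D=\sum_{j=1}^d\frac{\beta}{\beta_j},\qquad\gamma=\frac{\beta-1}{2\beta+D},\qquad\psi_n=\frac1{\log n}\Big(\frac{\log n}n\Big)^\gamma .$$

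In the *isotropic* case all $\beta_j$ are equal and $D=d$. We always have $\gamma<1/2$, and $\gamma<1/3$ is equivalent to $\beta<D+3$.

For a *level* $\ell=2^{-k}$, $k\ge0$, partition $I$ into *cells* whose $j$th side is $2^{-\lceil k\beta/\beta_j\rceil}$. These partitions are nested. A cell has length $\ell$ along $e_i$ and volume between $2^{-d}\ell^D$ and $\ell^D$.

### 2.1 Rough intuition: thin layers

The following heuristic is not used in the proofs. Put mass $a$ on layers orthogonal to $e_i$, of thickness $a\ell$ and spacing $\ell$. Let $f$ cross zero in each layer with slope $\ell^{\beta-1}$.

A cell then holds about $na\ell^D$ inputs, at which $|f|\lesssim a\ell^\beta$. The slope goes undetected if $na^3\ell^{2\beta+D}\approx1$, yet the layers contribute
$$a\ell^{\beta-1}\approx n^{-1/3}\ell^{(\beta-D-3)/3}$$
to $W$. If $\beta<D+3$, the worst case has the smallest feasible $\ell$, where $a\approx1$ and the design is regular. If $\beta>D+3$, the worst case is a single thin layer.

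### 2.2 Two lower bounds

The next lemmas, proved in Appendix B, treat these two extremes. They hold even when $\mu$ is known, both for standard Gaussian noise and for labels $Y\in\{-1,1\}$.

**Lemma 2 (Regular design)** *If $\mu$ is uniform on $I$, every estimator satisfies $\sup_{f\in\mathcal H}\mathbb E|\widehat W-W|\ge c\psi_n$.*

**Lemma 3 (One thin layer)** *For $B>1$ and each $n$, there is a $\mu$ with density at most $B$ for which every estimator satisfies $\sup_{f\in\mathcal H}\mathbb E|\widehat W-W|\ge cn^{-1/3}$.*

## 3. Estimating the Weight $W$

Draw $N\sim\mathrm{Poisson}(n/4)$ and assign each of the first $N$ observations to a uniformly chosen *block*. The blocks are independent Poisson samples of a common mean size $m$. From them we build a function $T$. The estimate $\widehat W$ is the average of $T$ over the last $\lfloor n/2\rfloor$ inputs, clipped to $[0,1]$. If $N>n/2$ we return 0. This changes the risk by at most $e^{-cn}$ and is ignored below.

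Fix a level $r$. The *window* of $x$ is $\{y:|y^i-x^i|\le r\}$. For one block and $\lambda\in(0,1]$, let $w$ range over weight vectors indexed by the block's inputs in the window, and define
$$V_\lambda(x)^2=\min_w\Big\{\sup_{g\in\mathcal H}\Big|\sum_lw_lg(X_l)-\partial_ig(x)\Big|^2+\lambda^2\|w\|_2^2\Big\}.$$
Let $Z_\lambda(x)=\sum_lw_lY_l$ for the unique minimizer $w$. The quantity $V_\lambda$ depends only on the inputs, and taking $w=0$ shows that $V_\lambda\le1$.

**The plug-in estimator** uses one block, $r=1$ and $T=|Z_1|$.

**The corrected estimator** uses the constant $\varepsilon$ of Lemma 9, which depends only on $\beta_1,\dots,\beta_d$. Set
$$\Lambda=8^{1/(2\gamma)},\qquad\lambda_j=\Lambda^{-j},\qquad K=\Big\lfloor\frac{\varepsilon\log n}{16\log(9\Lambda^5)}\Big\rfloor,\qquad J=\lceil\log_4K\rceil .$$
Take $K'=2\lceil6\log n\rceil+1$ *pilot* blocks and $2K+1$ *main* blocks, so that $m\asymp n/\log n$. Let $r$ be the level in $[m^{-\varepsilon},2m^{-\varepsilon})$. Cut $I$ along coordinate $i$ into $1/r$ *slabs* of width $r$. At a point $x$, proceed as follows.

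1. Let $z$ be the median of $Z_1(x)$ over the pilot blocks, clipped to $[-1,1]$. Let $\bar V$ be the mean of $V_1(x)$ over these blocks.

2. Rank the main blocks by the score $\Theta(x)=\sum_{j=0}^J4^jV_{\lambda_j}(x)$. Break ties by independent uniform labels, one for each block and slab. Let $\theta$ be the middle score. Select the $K$ blocks ranked below the middle one, keeping their original order. Put $\rho=32\bar V+\theta+1/n$.

3. From the $s$th selected block, form the polynomial
$$\xi_s(\zeta)=\frac1\rho\Big(Z_1(x)-z+\sum_{j=1}^J\big(Z_{\lambda_j}(x)-Z_{\lambda_{j-1}}(x)\big)\zeta^j\Big).$$

4. Let $\Phi(v)=\sum_{k=0}^Kc_kv^k$ be the best uniform approximation of degree $K$ on $[-1,1]$ to $\phi(v)=|z/\rho+v|-|z/\rho|$. Let $H$ be the sum of the coefficients of $\zeta^0,\dots,\zeta^{5K}$ in
$$\sum_{k=0}^Kc_k\,\xi_1(\zeta)\cdots\xi_k(\zeta).\tag{3}$$

5. Set $T(x)=|z|+\rho\widetilde H$, where $\widetilde H$ is $H$ clipped to $[-n^{\varepsilon/4},n^{\varepsilon/4}]$.

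Step 2 discards blocks whose inputs are badly placed near $x$, while keeping the others conditionally i.i.d. The products in (3) are then unbiased for powers of a common mean, whatever the design and the noise.

## 4. Optimality of the Estimators

### 4.1 Theoretical setup

#### 4.1.1 Marginal $\mu$

Fix $B>1$. Let $\mathcal M_B$ be the set of distributions on $I$ with density at most $B$. Let $\mathcal M_{B,C_\mu}$ consist of those that also satisfy (2), where $C_\mu>0$ is small enough to admit the uniform distribution.

#### 4.1.2 Regression function and noise

We assume $f\in\mathcal H$ and $\operatorname{Var}(Y\mid X)\le1$. The noise law is unknown and may depend on $X$. Other known bounds on the smoothness constants and the variance reduce to these by rescaling $Y$.

#### 4.1.3 Risk and constants

Let $R_n(\mathcal M)=\inf_{\widehat W}\sup\mathbb E|\widehat W-W|$, the supremum being over all such laws with $\mu\in\mathcal M$. Constants $c,C>0$ depend only on $d$, the $\beta_j$, $B$, and on $C_\mu$ where (2) is assumed. We take $n$ larger than such a constant throughout.

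### 4.2 Main theorem

**Theorem 4**

*(a) For all $\beta_1,\dots,\beta_d$ as in Definition 1,*
$$c\,(\psi_n+n^{-1/3})\le R_n(\mathcal M_B)\le C\,(\psi_n+n^{-1/3}).$$
*The upper bound is attained by the corrected estimator if $\beta<D+3$, and by the plug-in estimator if $\beta\ge D+3$.*

*(b) In the isotropic case, for every $\beta>1$,*
$$c\,\psi_n\le R_n(\mathcal M_{B,C_\mu})\le C\,\psi_n,$$
*and the corrected estimator attains the upper bound.*

A high-probability form follows in the usual way. Split the data into $k=\lceil8\log(d/\delta)\rceil$ parts and take the median of the $k$ estimates. By Markov's and Hoeffding's inequalities, its error exceeds four times the bound at sample size $\lfloor n/k\rfloor$ with probability at most $\delta/d$. In the isotropic case, a union bound then covers all $d$ weights.

To compare with (1), let $f$ be Lipschitz and $0<\alpha\le1$. With $\epsilon_{t,i}\asymp t^\alpha$, and even with no boundary term, (1) gives the exponent $\alpha/\{(1+\alpha)(d+2)\}$. If only $f_i'$ is $\alpha$-Hölder along $e_i$, Theorem 4(a) gives $\alpha/\{(1+\alpha)(d+2)-\alpha\}$. If every $f_j'$ is $\alpha$-Hölder along $e_j$, it gives $\alpha/(2+2\alpha+d)$. Neither case needs (2).

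### 4.3 Proof of Theorem 4

The lower bounds are Lemmas 2 and 3. For the upper bounds, we first control $\int V_\lambda\,d\mu$ for one block, and then the bias and variance of the correction.

Given the inputs of a block, the definition of $V_\lambda$ yields
$$|\mathbb EZ_\lambda(x)-f_i'(x)|\le V_\lambda(x),\qquad\mathbb E\big(Z_\lambda(x)-f_i'(x)\big)^2\le V_\lambda(x)^2/\lambda^2.\tag{4}$$
We use three standard tools, proved in Appendix A.

**Lemma 5 (Duality)** *We have $V_\lambda\le\sqrt2\,\omega_\lambda$, where*
$$\omega_\lambda(x)=\sup\Big\{|\partial_ig(x)|:\ g\in\mathcal H,\ \sum_{X_l\text{ in the window of }x}g(X_l)^2\le\lambda^2\Big\}\le1 .$$

Let $\mathcal P$ be the space of polynomials of degree at most $p_j$ in each $x^j$, and let $q=\dim\mathcal P$. Write $\|\cdot\|_Q$ for the supremum norm on $Q$. On a box with $j$th side $s_j$, Markov's polynomial inequality reads $\|\partial_jP\|_Q\le2p_j^2\|P\|_Q/s_j$.

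**Lemma 6 (Approximation)** *There is a constant $C_0\ge1$ with the following property. Let $Q\subset I$ be a box whose $j$th side is within a factor 2 of $h^{\beta/\beta_j}$ for every $j$. There is a linear projection $\Pi_Q$ onto $\mathcal P$ such that every $g\in\mathcal H$ satisfies*
$$\|g-\Pi_Qg\|_Q\le C_0h^\beta,\qquad\|\partial_i(g-\Pi_Qg)\|_Q\le C_0h^{\beta-1}.$$

Let $\mathcal A_M$ consist of the unions of $M$ sets of the form $Q\cap\{|P|>1\}$, with $Q$ a box and $P\in\mathcal P$. Let $\#A$ count the block's inputs in $A$.

**Lemma 7 (Relative VC bound)** *On an event $\mathcal E$ of probability at least $1-m^{-2}$, for all $M\ge1$ and $A\in\mathcal A_M$,*
$$m\,\mu(A)\le C(\#A+M\log m).$$

The next lemma replaces the mass condition. Put $C_1=C_0(1+8q^2)$ and, for each level $\ell$,
$$E_\ell=\{x:\omega_\lambda(x)>C_1\ell^{\beta-1}\},\qquad a_\ell=\Big(\frac{\lambda^2}{m\ell^{2\beta+D}}\Big)^{1/3},\qquad b_\ell=\Big(\frac{\log m}{m\ell^D}\Big)^{\frac\beta{\beta+D}}.$$

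**Lemma 8 (Mass of the poorly resolved points)** *Let $\mu\in\mathcal M_B$. On $\mathcal E$, every cell $Q$ of level $\ell\le r$ satisfies*
$$\mu(E_\ell\cap Q)\le C|Q|\min\{1,a_\ell+b_\ell\}.$$

**Proof** Since $\mu(Q)\le B|Q|$, we may assume $a_\ell+b_\ell<1$. Let
$$G=\Big\{g\in\mathcal H:\sum_{X_l\in Q}g(X_l)^2\le\lambda^2\Big\}.$$
The window of any point of $Q$ contains $Q$. By Lemma 6, each $x\in E_\ell\cap Q$ therefore has some $g\in G$ with
$$|\partial_i\Pi_Qg(x)|>8q^2C_0\ell^{\beta-1}.\tag{5}$$

We first remove the dependence of $g$ on $x$. The set $\Pi_QG$ is bounded, and it spans $\mathcal P$ because $G$ contains a small multiple of each element of $\mathcal P$. Choose $u_1,\dots,u_q\in G$ so that $|\det(\Pi_Qu_1,\dots,\Pi_Qu_q)|$ is at least half its supremum. By Cramer's rule, every element of $\Pi_QG$ is a combination of the $\Pi_Qu_k$ with coefficients in $[-2,2]$. So (5) gives
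$$E_\ell\cap Q\subset\bigcup_{k\le q}F_k,\qquad F_k=\{x\in Q:|\partial_i\Pi_Qu_k(x)|>2C_0\ell^{\beta-1}\}.$$

Fix $k$ and a level $h\le\ell$, and let $\tau=(h/\ell)^\beta$. A line parallel to $e_i$ meets $F_k$ in at most $2p_i$ intervals. On each of them $|\partial_iu_k|>C_0\ell^{\beta-1}$, so $u_k$ is monotone, and $|u_k|\le3C_0h^\beta$ holds on a length of at most $6\tau\ell$. By Fubini's theorem and the density bound,
$$\mu\big(F_k\cap\{|u_k|\le3C_0h^\beta\}\big)\le C\tau|Q|.\tag{6}$$

Next, $Q$ consists of $M\le C\tau^{-D/\beta}$ cells $Q'$ of level $h$. Let $\tilde u$ equal $\Pi_{Q'}u_k$ on each of them. Within $Q$,
$$\{|u_k|>3C_0h^\beta\}\subset\{|\tilde u|>2C_0h^\beta\}\subset\{|u_k|>h^\beta\}.$$
The middle set belongs to $\mathcal A_M$, and the last contains at most $\lambda^2h^{-2\beta}$ inputs. Lemma 7 is uniform over sets, so it applies although $u_k$ depends on the inputs. It gives
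$$\mu\big(Q\cap\{|u_k|>3C_0h^\beta\}\big)\le C|Q|\big(a_\ell^3\tau^{-2}+b_\ell^{1+D/\beta}\tau^{-D/\beta}\big).\tag{7}$$
Choose $h$ with $a_\ell+b_\ell\le\tau<2^\beta(a_\ell+b_\ell)$, add (6) and (7), and sum over $k$. ■

We now sum over levels. If $x\notin E_r$ and $\omega_\lambda(x)>0$, the largest $\ell$ with $x\in E_\ell$ satisfies $\omega_\lambda(x)\le C_1(2\ell)^{\beta-1}$. Hence, for a slab $U$ of width $r$,
$$\int_U\omega_\lambda\,d\mu\le\mu(E_r\cap U)+C\sum_{\ell<r}\ell^{\beta-1}\mu(E_\ell\cap U).\tag{8}$$
Fix $\gamma'$ with $\gamma<\gamma'<\min\{(\beta-1)/D,\ \beta/(\beta+D)\}$. Then
$$\sum_\ell\ell^{\beta-1}\min\{1,b_\ell\}\le\Big(\frac{\log m}m\Big)^{\gamma'}\sum_\ell\ell^{\beta-1-D\gamma'}\le C\Big(\frac{\log m}m\Big)^{\gamma'}.\tag{9}$$
For a random variable, $\|\cdot\|_{L_2}$ denotes the root mean square.

**Lemma 9 (Integrated error)** *Suppose that $\gamma<1/3$ and $\mu\in\mathcal M_B$, or that we are in the isotropic case and $\mu\in\mathcal M_{B,C_\mu}$. There is $\varepsilon\in(0,\frac12-\gamma)$, depending only on the $\beta_j$, such that for $r,\lambda\in[m^{-\varepsilon},1]$ and every slab $U$,*
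$$\Big\|\int_UV_\lambda\,d\mu\Big\|_{L_2}\le Cr\,(\lambda^2/m)^\gamma .$$

**Proof** The integral is at most $Br$, so the complement of $\mathcal E$ contributes at most $Br/m$. By Lemma 5 it suffices to bound $\int_U\omega_\lambda\,d\mu$ on $\mathcal E$.

In the first case, Lemma 8, (8) and (9) bound this integral by
$$Cr\Big(\sum_\ell\ell^{\beta-1}\min\{1,a_\ell\}+a_r+b_r+(\log m/m)^{\gamma'}\Big).$$
As $\gamma<1/3$, the terms of the sum decrease geometrically on both sides of $h=(\lambda^2/m)^{1/(2\beta+D)}$. The sum is therefore at most $Ch^{\beta-1}=C(\lambda^2/m)^\gamma$. Each of $1/3$, $\beta/(\beta+D)$ and $\gamma'$ exceeds $\gamma$. So for small $\varepsilon$, the other three terms are at most $Cm^{-\gamma(1+2\varepsilon)}\le C(\lambda^2/m)^\gamma$.

In the second case, keep the same $h$. For small $\varepsilon$ we have $h\le r$, and $mh^d$ is at least a positive power of $m$. Let $x\in\mathcal X$ and $Q=I\cap(x+[-h,h]^d)$, so that $\mu(Q)\ge C_\mu h^d$. There is a constant $\eta>0$ such that every nonzero $P\in\mathcal P$ satisfies
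$$\big|Q\cap\{|P|\le\eta\|P\|_Q\}\big|\le C_\mu h^d/(2B).$$
This follows by rescaling $Q$ to $I$, because the unit sphere of $\mathcal P$ is compact and the zero set of a nonzero polynomial is null.

The set $Q\cap\{|P|>\eta\|P\|_Q\}$ thus has mass at least $C_\mu h^d/2$. By Lemma 7 it contains at least $cmh^d$ inputs. Apply this to $P=\Pi_Qg$, for any $g$ admissible in the definition of $\omega_\lambda(x)$. We get
$$\eta\|P\|_Q\le C_0h^\beta+\lambda(cmh^d)^{-1/2}\le Ch^\beta .$$
Markov's polynomial inequality and Lemma 6 give $\omega_\lambda(x)\le Ch^{\beta-1}$. Integrate over $U$. ■

We turn to $\gamma\ge1/3$. At $\gamma=1/3$, summing Lemma 8 over levels would lose a logarithm. We avoid this by showing that different levels must use different parts of the cube.

**Lemma 10 (At and above the elbow)** *If $\gamma\ge1/3$, $\mu\in\mathcal M_B$ and $r=1$, then $\mathbb E\int V_1\,d\mu\le Cm^{-1/3}$.*

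**Proof** Take $\lambda=1$ and work on $\mathcal E$. Since $E_1$ is empty, by (8) it suffices to bound $\sum_\ell\ell^{\beta-1}\mu(E_\ell)$. Note that
$$\ell^{\beta-1}a_\ell=m^{-1/3}\ell^{(2\beta+D)(\gamma-1/3)}.$$
If $\gamma>1/3$ these terms are summable, and Lemma 8 and (9) finish the proof.

Let $\gamma=1/3$, so that $\ell^{\beta-1}a_\ell=m^{-1/3}$. Fix a small constant $a_*>0$. The levels with $a_\ell>a_*$ have $\ell^{\beta-1}<m^{-1/3}/a_*$, and together contribute at most $Cm^{-1/3}$.

At the other levels, call a cell $Q$ *active* if it meets $E_\ell$ and $\mu(Q)>a_\ell^2|Q|$. The inactive cells contribute at most $m^{-1/3}\sum_{a_\ell\le a_*}a_\ell\le Cm^{-1/3}$. By Lemma 8 and (9), it remains to prove
$$\sum_{Q\text{ active}}|Q|\le C.\tag{10}$$

Let $Q$ be active at level $\ell$, and take $g$ as in (5). Markov's polynomial inequality gives $\|\Pi_Qg\|_Q\ge4C_0\ell^\beta$. Applying it again near a maximum point, we find a cell $Q'\subset Q$ of level $2^{-k_0}\ell$ on which $|\Pi_Qg|\ge2C_0\ell^\beta$. Here $k_0\ge1$ is a constant independent of $a_*$.

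On $Q'$ we have $|g|\ge\ell^\beta$, so $\#Q'\le\ell^{-2\beta}$. By Lemma 7,
$$\mu(Q')\le Ca_\ell^3|Q|\,(1+\ell^{2\beta}\log m)\le Ca_\ell^2|Q|\,(a_*+m^{-1/3}\log m)\le\tfrac12a_\ell^2|Q'|$$
when $a_*$ is small and $m$ is large.

An active cell of level at most $2^{-k_0}\ell$ that meets $Q'$ lies inside $Q'$, and has average density greater than $a_\ell^2$. The maximal such cells are disjoint, so they cover at most half the volume of $Q'$. Let $O_Q$ be the uncovered part, so that $|O_Q|\ge c|Q|$.

If $O_Q$ meets $O_{\tilde Q}$, the levels of $Q$ and $\tilde Q$ differ by fewer than $k_0$ halvings. Each point of $I$ therefore lies in at most $k_0$ of these sets, which proves (10). ■

By (4), the risk of the plug-in estimator is at most $\mathbb E\int V_1\,d\mu+Cn^{-1/2}$, with $m=n/4$. Lemma 10 thus proves part (a) for $\beta\ge D+3$.

It remains to analyze the corrected estimator under either hypothesis of Lemma 9. Write $e(x)=T(x)-|f_i'(x)|$.

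**Lemma 11 (Bias)** *For each $x$, the event $\mathcal B_x=\{|z-f_i'(x)|>32\bar V\}$ has probability at most $n^{-2}$. Moreover,*
$$|e(x)|\le2n^{\varepsilon/4}\rho(x)+2\cdot\mathbf 1\{\mathcal B_x\},\qquad|\mathbb Ee(x)|\le\frac CK\,\mathbb E\rho(x)+\frac Cn .$$

**Proof** Condition on the pilot inputs. At most $K'/8$ pilot blocks have $V_1(x)>8\bar V$. By (4), each of the others errs by more than $32\bar V$ with probability at most $1/16$, independently. The event $\mathcal B_x$ requires at least $3K'/8$ of them to do so. Hoeffding's inequality bounds its probability by $e^{-K'/6}\le n^{-2}$. The bound on $|e(x)|$ now follows from Step 5.

Let $\mathcal G$ be generated by the pilot blocks, the set of selected indices, and the index, score and label of the middle block. The pairs (score, label) are i.i.d. and almost surely distinct. So, given $\mathcal G$, the selected blocks are i.i.d., each distributed as a block conditioned to rank below the middle pair.

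This conditioning concerns only inputs and labels. Hence (4) remains valid, with $V_{\lambda_j}(x)\le4^{-j}\theta$. Also $z$, $\rho$, $\Phi$ and $\mathcal B_x$ are $\mathcal G$-measurable.

Work conditionally on $\mathcal G$ and outside $\mathcal B_x$. Let $\xi_{s,j}$ be the coefficient of $\zeta^j$ in $\xi_s$. Let $\bar\xi(\zeta)=\sum_j\bar\xi_j\zeta^j$ be the common mean of the $\xi_s$. By (4),
$$|\bar\xi_0|\le\|\xi_{s,0}\|_{L_2}\le1,\qquad|\bar\xi_j|\le5\cdot4^{-j},\qquad\|\xi_{s,j}\|_{L_2}\le5\cdot4^{-j}\Lambda^j\quad(j\ge1).\tag{11}$$
At $\zeta=1$ the sum telescopes, giving
$$|\bar\xi(1)|\le1,\qquad|z+\rho\bar\xi(1)-f_i'(x)|\le4^{-J}\theta\le\rho/K.\tag{12}$$

We use two classical facts (DeVore and Lorentz, 1993). First, since $\phi$ is 1-Lipschitz, Jackson's theorem gives $|\Phi-\phi|\le C/K$ on $[-1,1]$. Second, Bernstein's growth inequality says that a polynomial of degree $K$ bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^K$ on the complex unit disc. As $|\phi|\le1$, we have $|\Phi|\le2$ on $[-1,1]$, and hence $|c_k|\le2\cdot3^K$.

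By independence, the mean of (3) is $\Phi(\bar\xi(\zeta))$. On the circle $|\zeta|=2$, (11) gives $|\bar\xi(\zeta)|\le6$, so $|\Phi(\bar\xi(\zeta))|\le3\cdot18^K$. Cauchy's estimate for the discarded coefficients yields
$$|\mathbb EH-\Phi(\bar\xi(1))|\le3\cdot18^K\,2^{-5K}\le C/K.\tag{13}$$
Minkowski's inequality, independence and (11) give
$$\|H\|_{L_2}\le\sum_{k\le K}|c_k|\sum_{j_1+\dots+j_k\le5K}\ \prod_{s\le k}\|\xi_{s,j_s}\|_{L_2}\le\Lambda^{5K}\sum_{k\le K}|c_k|3^k\le3(9\Lambda^5)^K\le3n^{\varepsilon/16}.$$
Clipping therefore moves the mean of $H$ by at most $n^{-\varepsilon/4}\mathbb EH^2\le C/K$.

Since $|z|+\rho\phi(v)=|z+\rho v|$, these bounds with (12) and (13) give $|\mathbb E[e(x)\mid\mathcal G]|\le C\rho/K$ outside $\mathcal B_x$. Finally, $V_\lambda\le1$ implies $\rho\le CK$. So $\mathcal B_x$ contributes at most $CKn^{\varepsilon/4-2}\le C/n$ to $|\mathbb Ee(x)|$. ■

**Lemma 12 (Averaging)** *We have $\big\|\int e\,d\mu\big\|_{L_2}\le Cm^{-\gamma}/K$.*

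**Proof** The number $1/\lambda_J$ is at most a power of $\log n$, so Lemma 9 applies to every $\lambda_j$. Since $\lambda_j^{2\gamma}=8^{-j}$, each main block and slab $U$ satisfy
$$\Big\|\int_U\Theta\,d\mu\Big\|_{L_2}\le Crm^{-\gamma}\sum_j4^j8^{-j}\le Crm^{-\gamma}.$$
The middle score $\theta$ is at most twice the mean score. Minkowski's inequality therefore gives $\|\int_U\rho\,d\mu\|_{L_2}\le Crm^{-\gamma}$. By Lemma 11,
$$\Big|\mathbb E\int e\,d\mu\Big|\le\frac{Cm^{-\gamma}}K,\qquad\Big\|\int_Ue\,d\mu\Big\|_{L_2}\le Crn^{\varepsilon/4}m^{-\gamma}.$$

The integral over $U$ depends only on the labels of $U$ and the data in $U$ and its two neighbors. Poisson samples are independent on disjoint regions, so slabs whose indices differ by at least 3 give independent integrals. Hence
$$\operatorname{Var}\Big(\int e\,d\mu\Big)\le\frac5r\,\big(Crn^{\varepsilon/4}m^{-\gamma}\big)^2\le\frac{Cm^{-2\gamma}}{K^2},$$
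because $r\le C(\log n/n)^\varepsilon$. ■

To finish, note that $\int T\,d\mu-W=\int e\,d\mu$ and $|T|\le CKn^{\varepsilon/4}$. Replacing $\int T\,d\mu$ by an average over $\lfloor n/2\rfloor$ independent inputs adds at most $CKn^{\varepsilon/4-1/2}$ to the risk. This is $o(\psi_n)$, since $\varepsilon<\frac12-\gamma$. As $m^{-\gamma}/K\asymp\psi_n$, Theorem 4 follows. ■

**Remark 4.1** *For $\beta\ne D+3$, part (a) needs only that the conditional density of $X^i$ given the other coordinates be at most $B$. Those coordinates may have any law $\nu$, including a discrete one. Indeed, (6) then holds with $(\mathrm{Leb}\otimes\nu)(Q)$ in place of $|Q|$, and Lemma 8 holds with the sum of the two. Each sums to $r$ over a slab, so the remaining steps are unchanged.*

## 5. Discussion

Below the smoothness $d+3$, an unknown and irregular design with heavy-tailed noise allows the same rate as a known uniform design with Gaussian noise. From $d+3$ on, thin layers determine the rate, and more smoothness does not help. The example in Lemma 3 has $\mu(\partial_{t,i}(\mathcal X))\le4Bt$, so a small boundary mass does not remove the elbow.

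Our estimators require the smoothness exponents and a bound on the scale of the problem. They solve a convex program at each evaluation point, and we make no claim that they match the speed of finite differences. We have also not treated moduli $\epsilon_{t,i}$ that vanish more slowly than every power of $t$, which (1) allows. Adaptation to smoothness, fast implementations and unbounded densities are natural next questions.

## Appendix A. Auxiliary lemmas

**Proof [Lemma 5]** Write $\omega=\omega_\lambda(x)$. The set $S$ of pairs $(a,v)=(\partial_ig(x),(g(X_l))_l)$, with $g\in\mathcal H$ and $X_l$ in the window, is convex and symmetric. Shrinking $g$ until $\|v\|\le\lambda$ shows that $a\le\omega(1+\|v\|/\lambda)$ on $S$.

Separate $S$ from the open convex set $\{a>\omega(1+\|v\|/\lambda)\}$. That set projects onto all $v$, so the separating hyperplane is a graph over $v$. Thus there are $b,w$ with $a\le b+\langle w,v\rangle$ on $S$, and $b+\langle w,v\rangle\le\omega(1+\|v\|/\lambda)$ for all $v$. The second inequality gives $b\le\omega$ and $\lambda\|w\|\le\omega$. By symmetry, the first gives $|a-\langle w,v\rangle|\le\omega$ on $S$. ■

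**Proof [Lemma 6]** Let $\Pi_j$ be Lagrange interpolation in $x^j$ at $p_j+1$ equally spaced points of the $j$th side, and let $\Pi_Q=\Pi_1\cdots\Pi_d$. Each $\Pi_j$ has norm at most $C$ for $\|\cdot\|_Q$ and reproduces polynomials of degree $p_j$ in $x^j$. Taylor's theorem gives $\|g-\Pi_jg\|_Q\le Ch^\beta$. The first bound follows from
$$g-\Pi_Qg=\sum_j\Pi_1\cdots\Pi_{j-1}(g-\Pi_jg).$$

On a segment crossing $Q$ parallel to $e_i$, let $P$ be a Taylor polynomial of $g$ of degree $p_i$. Then $|\partial_i(g-P)|\le Ch^{\beta-1}$ and $|P-\Pi_Qg|\le Ch^\beta$. Markov's polynomial inequality applied to $P-\Pi_Qg$ gives the second bound. ■

**Proof [Lemma 7]** We use the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993). For $N$ i.i.d. points with empirical measure $\mu_N$, and a class with shatter function $S$, it states that
$$\mathbb P\big(\exists A:\ \mu(A)-\mu_N(A)>s\sqrt{\mu(A)}\big)\le4S(2N)e^{-Ns^2/4}.$$
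Outside this event, $\mu(A)\le2\mu_N(A)+s^2$ for all $A$.

The block size $N$ lies in $[m/2,2m]$ except with probability $2e^{-cm}$, and we condition on it. The class $\mathcal A_1$ has bounded VC dimension, so $S(2N)\le(2N)^{CM}$ for $\mathcal A_M$. Taking $s^2=C'M\log m/m$ with $C'$ large makes the failure probability at most $m^{-4}$. Take a union bound over $M\le m$. For $M>m$ the claim is trivial. ■

## Appendix B. Lower bounds

Given the inputs, let $L_f$ be the likelihood ratio of the outputs with respect to $f=0$. Then
$$\mathbb E_0L_fL_g=\prod_le^{f(X_l)g(X_l)}\quad\text{(Gaussian noise)},\qquad\mathbb E_0L_fL_g=\prod_l\big(1+f(X_l)g(X_l)\big)\quad\text{(labels)}.\tag{14}$$
We also use Le Cam's inequality. For two laws of the data and any numbers $W_0,W_1$,
$$\mathbb E_0|\widehat W-W_0|+\mathbb E_1|\widehat W-W_1|\ge|W_1-W_0|\,(1-\mathrm{TV}),\tag{15}$$
where $\mathrm{TV}$ is the total variation distance between the laws.

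**Proof [Lemma 2]** Let $\ell$ be the largest level with $n\ell^{2\beta+D}\le\log n$. It has $M\asymp\ell^{-D}$ cells, and $M\le n$. Fix a nonzero smooth bump supported in the interior of $I$. Let $g_Q$ be its affine copy on the cell $Q$, multiplied by $c\ell^\beta$.

For small $c$ we have $|g_Q|\le\ell^\beta$, and $f_\vartheta=\sum_Q\vartheta_Qg_Q\in\mathcal H$ for all $\vartheta\in[-1,1]^M$. The weight of $f_\vartheta$ is $\kappa M^{-1}\sum_Q|\vartheta_Q|$, where $\kappa\asymp\ell^{\beta-1}\asymp(\log n/n)^\gamma$.

By Lemma 1 of Cai and Low (2011) and Bernstein's bound for approximating $|v|$, for each even $k\ge2$ there are laws $\pi_0,\pi_1$ on $[-1,1]$ with the same first $k$ moments and $\int|v|\,d(\pi_1-\pi_0)\ge c/k$. Take $k=2\lceil\log_2(2n^3)\rceil$, and draw the $\vartheta_Q$ independently from $\pi_0$ or from $\pi_1$. The prior means $W_0,W_1$ of the weight differ by at least $c\kappa/k$. Its prior standard deviations are at most $\kappa/\sqrt M$.

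Given the inputs, outputs in different cells are independent under both mixtures. Let $s_Q=\sum_lg_Q(X_l)^2$. In either model, (14) for the pair $vg_Q,v'g_Q$ is a power series in $vv'$ whose $j$th coefficient lies in $[0,s_Q^j/j!]$. The squared $L_2$ distance between the two mixture likelihood ratios in $Q$ is thus at most
$$4\sum_{j>k}s_Q^j/j!\le4\cdot2^{-k}e^{2s_Q}.$$
The total variation distance in that cell is therefore at most $2^{-k/2}e^{s_Q}$.

Since $\mathbb Ee^{s_Q}\le\exp(2n\int g_Q^2\,d\mu)\le n^2$, summing over cells and averaging over inputs gives $\mathrm{TV}\le n^32^{-k/2}\le1/2$. By (15), the worst-case risk is at least $c\kappa/k-\kappa/\sqrt M\ge c'\psi_n$. ■

**Proof [Lemma 3]** Let $b=1-1/B$ and $w=n^{-1/3}$. Let $\mu$ have density $B$ on $\{x^i\le w\}\cup\{x^i\ge b+w\}$, a set of volume $1/B$. Take a smooth $\chi$ equal to 1 on $[0,b/2]$ and to 0 on $[b,1]$. For a small constant $c$, the function $f(x)=cx^i\chi(x^i)$ lies in $\mathcal H$.

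Its weight is $cBw$, while $n\int f^2d\mu=c^2B/3$. By (14), averaged over the inputs, $\mathbb E_0L_f^2\le\exp(2c^2B/3)\le2$. Hence $\mathrm{TV}\le1/2$ between $f$ and the zero function, and (15) gives a risk of at least $cBw/4$. ■
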